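# Clustering with qualitative information in sublinear time, within a factor below 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study MinDisAgree on complete graphs: every pair of $n$ elements is labeled "+" or "−", and we seek a partition that contradicts as few labels as possible. The factor 4 approximation of Charikar, Guruswami and Wirth has since been improved to $4/3-10^{-63}$ in polynomial time. In sublinear time, given the adjacency lists of the positive pairs, the best known factor is $1.3865+\varepsilon$.

We improve both results with one algorithm, which has factor $4/3-10^{-30}$ and runs in time $n\,(\log n)^{O(1)}$, although there may be $\Theta(n^2)$ positive pairs. Its main ingredient is a sublinear-time reduction from arbitrary instances to instances of bounded positive degree that loses only $\varepsilon$ in the factor.

*Keywords:* Clustering; Approximation algorithm; Sublinear time; Semidefinite programming

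## 1. Introduction

Suppose that a judge has declared each pair from a set $V$ of $n$ items to be similar (positive) or dissimilar (negative). A partition of $V$ *disagrees* with the judge on the positive pairs that it separates and on the negative pairs that it keeps together. MinDisAgree, also called correlation clustering, asks for a partition with the fewest disagreements. We write $G=(V,E)$ for the graph of positive pairs and $\mathrm{OPT}$ for the minimum cost. The words *edge*, *neighbor* and *degree*, and the symbols $N(v)$, $N[v]=N(v)\cup\{v\}$ and $d(v)$, refer to $G$.

The input can be quadratically larger than the output, so it is natural to ask how much of it must be read. We use the standard adjacency-list model, in which one query returns the degree of a vertex or its $i$th neighbor. Writing down the partition takes time $\Omega(n)$, so the best running time we can hope for, up to logarithmic factors, is $\tilde O(n)=n\,(\log n)^{O(1)}$.

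### 1.1. Previous and related work

Bansal et al. [5] gave the first constant factor approximation, and Charikar et al. [9] obtained factor 4 by rounding a linear program. Better roundings of that program gave 2.5 [1] and 2.06 [10]. Stronger relaxations, culminating in the *cluster LP*, led to $1.994+\varepsilon$ [12], $1.73+\varepsilon$ [11], $1.485+\varepsilon$ [7] and $1.3865+\varepsilon$ [14].

The closest work to ours is a recent preprint of Azizeddin and Kipouridis [4]. They round the cluster LP within its integrality gap of $4/3$, and then use a semidefinite program to reach $4/3-10^{-63}$ in expected polynomial time. Their rounding re-optimizes the fractional solution before forming each cluster of its second phase.

Assadi and Wang [3] showed that a constant factor is attainable in time $\tilde O(n)$. Within this time bound the factor was reduced to $1.847+\varepsilon$ [13], to $1.485+\varepsilon$ [8], and most recently to $1.3865+\varepsilon$ [14].

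### 1.2. Our results

*Complete graphs:* Our main result, Theorem 3, is a randomized algorithm with expected running time $\tilde O(n)$ that, with high probability, returns a partition of cost at most $(4/3-10^{-30})\,\mathrm{OPT}$. The factor is smaller than that of [4], but the principal gain is in the running time.

*A reduction to bounded degree:* Theorem 2 turns an $\alpha$ approximation for graphs of bounded degree into an $\alpha+\varepsilon$ approximation for all graphs, with overhead $\tilde O(n)$. We solve a vertex sample of constant degree, and show that any solution of the sample extends to the whole graph.

Subsampling theorems for constraint satisfaction were proved by Barak et al. [6]. Our extension step adapts the random-order greedy method of Mathieu and Schudy [16] to an unbounded number of clusters. Our treatment of near-cliques follows the preclustering idea of [7,11].

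*Bounded degree:* Theorem 1 goes below $4/3$ in near-linear time when the degree is bounded. We quote from [4] the budget functions and the two inequalities in Section 2.2, one of which has a computer-assisted proof. A doubling argument shows that $O(n)$ constant-size changes to the fractional solution suffice to apply them.

The sign vectors, the classification of pairs and the notion of a wide triangle are also from [4]. We dispose of wide triangles differently, by solving nearly isolated sets exactly, and we prove this part in full.

### 1.3. Organization

Section 2 presents the algorithm for bounded degree. Section 3 gives the reduction and deduces the main theorem.

## 2. MinDisAgree with bounded degree

Let $\sigma(u,v)=\pm1$ be the label of a pair. Let $\sigma(A,B)$ be the sum of the labels between disjoint sets $A$ and $B$, and $w(C)$ the sum of the labels inside $C$. A partition then costs $|E|-\sum_C w(C)$. Call a cluster $C$ *clean* if $\sigma(v,C-v)\ge0$ for all $v\in C$. Every cluster of an optimal partition is clean.

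**Observation 1.** *If $C$ is clean and $v\in C$, then $N[v]$ contains more than half of $C$. Hence $|C|\le 2d(v)+1$, and $G[C]$ has diameter at most two.*

In this section $G$ has maximum degree at most $k$, and hidden constants may depend on $k$ and $\varepsilon$. We first output the components of $G$ that are cliques. In an optimal partition, every remaining vertex is an endpoint of a disagreement or is adjacent to one. We may therefore assume that

$$n\le 2(k+1)\,\mathrm{OPT}. \tag{1}$$

### 2.1. The relaxation

A *cover* gives weights $z_S\ge0$ to nonempty sets so that the sets containing any one vertex have total weight 1. Let $y_{uv}$ and $y_{uvw}$ be the total weight of the sets containing the indicated vertices. The distances $x_{uv}=1-y_{uv}$ obey the triangle inequality. To *restrict* a cover to a subset of $V$, we intersect its sets with that subset. This preserves the $y$ values there.

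Put $\ell_e=x_e$ for a positive pair and $\ell_e=y_e$ for a negative pair, and let $\ell(U)$ be the sum of $\ell_e$ over the pairs inside $U$. Let $\mathcal S$ be the family of the $O(n)$ connected sets with at most $3k+3$ vertices. Our program has a weight for each $S\in\mathcal S$ and a vector $\mathbf s_e$ for each edge. It minimizes $\ell(V)$ subject to

$$\sum_{S\ni u}z_S=1\qquad\text{for all }u, \tag{2}$$

$$\ell(U)\ge \mathrm{OPT}(G[U])\qquad\text{for all }U\in\mathcal S, \tag{3}$$

$$\mathbf s_{uv}\cdot\mathbf s_{uw}=1-2(y_{uv}+y_{uw}-2y_{uvw})\qquad\text{for all }u\text{ and all }v,w\in N(u). \tag{4}$$

The case $v=w$ of (4) says that the vectors have unit length. An optimal partition gives a feasible solution of value $\mathrm{OPT}$, with $\mathbf s_e=1$ on uncut edges and $\mathbf s_e=-1$ on cut edges. Fix $\theta=10^{-10}$.

**Lemma 1.** *Let $\varepsilon>0$, and let $J$ be a sufficiently large constant integer. In time $\tilde O(n)$ we can find a cover supported on $\mathcal S$ whose weights are multiples of $1/J$, unit vectors $\mathbf s_e$, and a set $V'\subseteq V$, such that with probability at least $1-\varepsilon$:*

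1. *$\ell(V)\le\mathrm{OPT}+\varepsilon n$;*
2. *the violations of (3) sum to at most $\varepsilon n$;*
3. *$|V-V'|\le\varepsilon n$, and (4) holds within $\theta$ whenever $u\in V'$.*

**Proof.** Let $m=|E|$ and let $\Gamma$ be the Gram matrix of the vectors. Let $\Psi(z,\Gamma)$ be $\ell(V)$ plus $\Lambda$ times the total violation of (2)–(4), for a large constant $\Lambda$. We minimize this convex function over $z\in[0,1]^{\mathcal S}$ and positive semidefinite $\Gamma$ of trace $m$.

Each constraint involves $O(1)$ variables, and each variable occurs in $O(1)$ constraints. So a subgradient $(g,H)$ has entries of size $O(1)$, and $H$ has $O(1)$ nonzero entries per row. In particular $\|H\|=O(1)$.

Run $T$ rounds of projected gradient descent on $z$ and of matrix multiplicative weights on $\Gamma$. Thus $\Gamma_t$ is proportional to $\exp(-\eta\sum_{i<t}H_i)$, for a small constant $\eta$. The standard bounds on the average regret are $O(n/\sqrt T)$ for $z$ [18] and $O(m\eta+m\log m/(\eta T))$ for $\Gamma$ [2]. We take $T$ to be a large multiple of $\log n$.

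The exponent is sparse and has norm $O(\log n)$. As in [2], a truncated Taylor series and a random projection give, in time $\tilde O(n)$, vectors of dimension $O(\log n)$ whose Gram matrix $\tilde\Gamma_t$ satisfies

$$|\tilde\Gamma_t(e,f)-\Gamma_t(e,f)|\le\xi\,\bigl(\Gamma_t(e,e)+\Gamma_t(f,f)+1\bigr).$$

Here $\xi>0$ is any constant, and the failure probability over all rounds is at most $\varepsilon$. We take the subgradient $(g_t,H_t)$ at $(z_t,\tilde\Gamma_t)$, which adds $O(\xi m)$ to the average regret.

By convexity, the average of the pairs $(z_t,\tilde\Gamma_t)$ has $\Psi\le\mathrm{OPT}+\varepsilon n/2$ for suitable $\eta$, $T$ and $\xi$. Its vectors are obtained by concatenating and scaling. Its total violation is $O(n/\Lambda)$, where the constant now depends only on $k$.

Divide each $z_S$ by the largest coverage of a vertex of $S$, if this exceeds 1. Round down to multiples of $1/J$, and restore (2) with singletons. This moves $z$ by $O(n/\Lambda+n/J)$ in the $1$-norm, and changes the objective and the total violation by the same order. Let $V'$ consist of the vertices at which all constraints (4) now hold within $\theta/10$, and normalize the vectors. For large $\Lambda$ and $J$ all three claims follow, the last by Markov's inequality. □

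We make the vertices outside $V'$ singletons, at cost at most $k\varepsilon n$, and restrict the graph and the cover to $V'$. Write $\mathrm{LP}=\ell(V')$. We give two roundings of this solution.

### 2.2. Factor 4/3 in linear time

Azizeddin and Kipouridis define continuously differentiable *budget functions* $b^+,b^-:[0,1]\to[0,2]$ with $b^+(0)=b^-(1)=0$. Their derivatives are 6-Lipschitz and satisfy $3/4<(b^+)'<3$ and $(b^-)'<0$ [4, Eq. (3.2) and Lemma 3.2]. By compactness, $(b^-)'\le-c_0$ for some constant $c_0\in(0,1]$.

A pair $e$ has budget $b_e=b^{\pm}(x_e)$, according to its label. Let $\Phi$ be the total budget of the pairs of unclustered vertices. For a set $C$ of unclustered vertices, define its *surplus*

$$\operatorname{sur}(C)=\sum_{e\cap C\ne\emptyset}b_e-\#\{\text{negative pairs inside }C\}-\#\{\text{edges leaving }C\},$$

counting only pairs of unclustered vertices. Call a cover *stable* if, for every vertex $v$, no cover with the same restriction to the other vertices has smaller $\Phi$. Finally, put

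$$\mathrm{Sav}=\sum_{e\text{ positive}}x_e\left(x_e-\tfrac12\right)^2+\sum_{e\text{ negative}}y_e .$$

We use two results of [4]. Both hold for every instance and every cover.

**Fact 1** ([4, Lemma 4.2]). *Draw a Poisson number of sets, with mean $\frac23\ln\frac{16}7\cdot\sum_Sz_S$, independently and with probabilities proportional to $z_S$. Make the unclustered vertices of each set in turn into a cluster. The expected number of disagreements so incurred, plus the expected remaining $\Phi$, is at most $\frac43\mathrm{LP}-10^{-4}\,\mathrm{Sav}$.*

**Fact 2** ([4, Sections 2.1 and 4]). *If a cover of a nonempty vertex set is stable, then some nonempty set has nonnegative surplus.*

Fact 2 is the case $R=0$ of the inequality proved in [4] for one pivot iteration, where $R$ is the gain from their node moves. A stable cover admits no improving moves, so the expected cost of their pivot cluster is at most the expected budget that it releases.

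We cannot afford to reach a stable cover, and will show that a much coarser condition is enough. View the cover as a multiset of *tokens*, which are sets of weight $1/J$, so that each vertex lies in $J$ tokens. Put $L=\lceil 6k/c_0\rceil$ and take $J\ge48L$.

A *move* of $v$ removes it from some of its tokens and inserts it into equally many others. Each receiving token must either be a new singleton, or contain a neighbor of $v$ and have fewer than $L$ vertices. Tokens therefore never have more than $L$ vertices.

> **AlgBudget**
>
> 1. Form clusters as in Fact 1, and restrict the cover to the unclustered vertices.
> 2. While unclustered vertices remain, do one of the following.
>    - (a) Make a move that decreases $\Phi$ by at least $1/(4J)$.
>    - (b) Output a connected set $C$ with $1\le|C|\le3k$ and $\operatorname{sur}(C)\ge0$, and restrict the cover.

**Lemma 2.** *If step 2(a) is impossible, then step 2(b) is possible.*

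**Proof.** We first bound the gain of a *fractional move* of $v$. Such a move places $v$ in a fraction $p_i\in[0,1]$ of each token $i$, where $\sum_ip_i\le J$, and makes $v$ a singleton with the remaining weight. Its *size* is $\mu=\frac1J\sum_{i\ni v}(1-p_i)$. Note that $\sum_{i\not\ni v}p_i\le J\mu$. We claim that the move decreases $\Phi$ by at most $3\mu/8$.

Suppose that a token $i\not\ni v$ contains no neighbor of $v$, or has at least $L$ vertices. Lowering $p_i$ to zero leaves $\mu$ unchanged and does not increase $\Phi$; in the second case this is because $c_0(L-k)\ge3k$. So assume that $p_i=0$ for these tokens.

By dependent rounding [17], there are pairwise negatively correlated variables $P_i\in\{0,1\}$ with means $p_i$ and with $\sum_iP_i\le J$. They define a random move whose size $\mu'$ has mean $\mu$. This move decreases $\Phi$ by at most $\mu'/4$: either $\mu'=0$ and nothing changes, or $\mu'\ge1/J$ and we use the hypothesis. The new values $y'_{vw}$ satisfy

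$$\sum_w\operatorname{Var}(y'_{vw})\le\frac L{J^2}\sum_ip_i(1-p_i)\le\frac{2L\mu}J\le\frac\mu{24}.$$

The derivatives of the budgets are 6-Lipschitz, so rounding raises the expected $\Phi$ by at most $3\cdot\mu/24$. The fractional move therefore gains at most $\mu/4+\mu/8$, as claimed.

Now *double* the instance. Replace each vertex by two twins, joined by an edge, that inherit its labels and its tokens. Any change of the doubled cover at one twin of $v$ is described by a fractional move of $v$. If that move has size $\mu$, the twins end up at distance $\mu$. So $\Phi$ changes by at least

$$b^+(\mu)-2\cdot\frac{3\mu}8\ge0 .$$

The doubled cover is thus stable, and Fact 2 gives a nonempty set $C'$ of nonnegative surplus in the doubled instance.

Form a random set $C$ of original vertices by including each $v$ independently, with probability equal to the fraction of its twins in $C'$. Twin edges have zero budget, and every original pair corresponds to four doubled pairs. Hence $4\,\mathbb E\operatorname{sur}(C)\ge\operatorname{sur}(C')\ge0$. Since $\operatorname{sur}(\emptyset)=0$ and $C$ is nonempty with positive probability, some nonempty set has nonnegative surplus.

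Take a minimal such set $C$. For any partition of $C$ into nonempty sets $A$ and $B$,

$$0<\operatorname{sur}(C)-\operatorname{sur}(A)-\operatorname{sur}(B).$$

The right side is a sum over the pairs between $A$ and $B$. An edge contributes $2-b_e\le2$ and a negative pair contributes $-1-b_e\le-1$. So $C$ is connected, and taking $|A|=1$ shows that $|C|\le3k$. □

**Lemma 3.** AlgBudget *runs in expected time $O(n)$ and has expected cost at most $\frac43\mathrm{LP}-10^{-4}\,\mathrm{Sav}$.*

**Proof.** Step 2 never increases the cost so far plus $\Phi$, so Fact 1 gives the cost bound. Only $O(n)$ pairs have nonzero budget at the start. Hence step 2(a) occurs $O(n)$ times, as does step 2(b).

Each vertex has $O(1)$ moves and lies in $O(1)$ candidate sets, and each of these can be tested in constant time. A step alters $O(1)$ tokens, and only the members of these tokens and their neighbors need to be tested again. We keep such vertices in a queue. □

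### 2.3. Nearly half-integral solutions

Following [4], call an edge *short* if $x_e\le\theta$ and *middle* if $|x_e-\frac12|\le\theta$. Edges of either kind are *near*. Call a negative pair *far* if $x_e\ge1-\theta$. All other pairs are *bad*. If there are $B$ bad pairs, then

$$\mathrm{Sav}\ge\theta^2B/4. \tag{5}$$

Our second rounding is for the case in which $B$ is small. It uses the linear-time Pivot algorithm [1], which repeatedly makes a cluster of a random vertex and its remaining neighbors.

A *conflict* in a graph is a triple of vertices spanning exactly two edges. The analysis in [1] shows that the expected cost of Pivot is three times the value of a fractional packing of conflicts. This cost is therefore at most $3|F|$ for every set $F$ of pairs that meets all conflicts.

> **AlgSigns**
>
> 1. Call a connected set $U$ of at most $3k+3$ unclustered vertices *detachable* if the number of near edges from $U$ to the other unclustered vertices is at most $\frac1{20}$ of the number of middle or bad pairs inside $U$. While there is such a set, cluster it optimally and remove it.
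> 2. Draw a standard Gaussian vector $\mathbf g$. On the remaining vertices, let $H$ consist of the short edges and of the middle edges with $\mathbf g\cdot\mathbf s_e>0$.
> 3. Run Pivot on $H$.

With a queue for step 1, the running time is $\tilde O(n)$. Until Lemma 7 we consider only the vertices that survive step 1. Let $M_1$ and $B_1$ count the middle edges and the bad pairs among them, and let $m(v)$ and $\beta(v)$ count those at $v$.

#### 2.3.1. Wide triangles

Put $\rho=5\sqrt\theta=5\cdot10^{-5}$. A triangle is *middle* if it has three middle edges. Its *width* is the largest distance between two of its vectors, and it is *wide* if its width exceeds $7\rho$.

**Observation 2.** *Consider a triangle $uvw$ with no bad pair.*

1. *If $uv$ is short and $uw$ is near, then $vw$ is of the same kind as $uw$.*
2. *Let $uv$ and $uw$ be middle. If $vw$ is short, then $\|\mathbf s_{uv}-\mathbf s_{uw}\|\le\rho$. If $vw$ is far, then $\|\mathbf s_{uv}+\mathbf s_{uw}\|\le\rho$.*
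3. *If the triangle is middle, then the three distances between its vectors differ by at most $\rho$, and $\|\mathbf s_{uv}+\mathbf s_{uw}\|>1/2$.*

**Proof.** Part 1 is the triangle inequality. By Lemma 1, $\|\mathbf s_{uv}-\mathbf s_{uw}\|^2$ is within $2\theta$ of $4(y_{uv}+y_{uw}-2y_{uvw})$. The expression in parentheses is the weight of the sets containing $u$ and exactly one of $v,w$. It is at most $2\theta$ if $vw$ is short, and at least $1-4\theta$ if $vw$ is far. This gives part 2.

In a middle triangle, the same formula shows that the squared distances differ by at most $12\theta$. For three unit vectors they sum to at most 9, so each is at most $3+8\theta$. This gives part 3. □

The first part of the next lemma is a form of an observation in [4].

**Lemma 4.** *Let $abc$ be a middle triangle, and let $p$ be another vertex that forms no bad pair with it.*

1. *If the width exceeds $3\rho$, then $p$ is far from all three corners or has middle edges to at least two.*
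2. *If $abc$ is wide and $ap$ is middle, then $abp$ or $acp$ is a middle triangle of width greater than $3\rho$.*

**Proof.** For part 1, suppose that $pa$ and $pb$ are not middle. By Observation 2(1), both are far and $pc$ is not short. If $pc$ were middle, then $\mathbf s_{ca}$ and $\mathbf s_{cb}$ would both be within $\rho$ of $-\mathbf s_{cp}$, and the width would be at most $3\rho$. So $pc$ is far.

For part 2, use the pseudometric $\min\{\|\mathbf s-\mathbf s'\|,\|\mathbf s+\mathbf s'\|\}$. By Observation 2(3), $\mathbf s_{ab}$ and $\mathbf s_{ac}$ are more than $6\rho$ apart in it. So $\mathbf s_{ap}$ is more than $3\rho$ from one of them, say $\mathbf s_{ab}$. By Observation 2(2), $bp$ is middle. □

**Lemma 5.** *Some set of at most $966B_1$ pairs meets every wide triangle.*

**Proof.** Let $T=\{a,b,c\}$ be wide, with $\beta(a)\ge\beta(b),\beta(c)$. We mark at most $483\beta(a)$ pairs that meet *all* wide triangles through $a$. Doing this once for each vertex that can play the role of $a$ proves the lemma.

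Let $X$ be the set of vertices that form a bad pair with $T$, so $|X|\le3\beta(a)$. Let $U$ be the set of vertices outside $X$ that have a near edge to $T$. It contains $T$, is connected, and has at most $3k+3$ vertices.

Every near edge leaving $U$ ends in $X$. Indeed, suppose that $pr$ is near, with $p\in U$ and $r\notin U\cup X$. Then $r$ is far from all of $T$, so $p\notin T$. By both parts of Lemma 4, $p$ and two corners of $T$ form a middle triangle of width greater than $3\rho$. This triangle and $r$ contradict Lemma 4(1).

Let $Q$ be the set of middle or bad pairs inside $U$. Since $U$ is not detachable,

$$|Q|<20\,|U|\,|X|\le60\,\beta(a)\,|U|.$$

Mark the pairs from $a$ to $X$. Let $N$ be the set of middle neighbors of $a$ in $U$. It remains to meet the wide triangles $avw$ with $v,w\in N$.

*(i) $|N|\le|U|/2$.* We claim that $pr\in Q$ whenever $p\in N$ and $r\in U-N$. This is clear if $r=a$. Otherwise $rb$ and $rc$ are middle by Lemma 4(1), which settles the case $p\in\{b,c\}$. For any other $p$, Lemma 4(2) gives a middle triangle of width greater than $3\rho$, say $abp$. Since $rb$ is middle and $ra$ is not, $pr$ is middle or bad. Hence $|N|\cdot|U|/2\le|Q|$, so $|N|\le120\beta(a)$. We mark all pairs from $a$ to $N$.

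*(ii) $|N|>|U|/2$.* Let $avw$ be wide, with $v,w\in N$. By Lemma 4(1), every vertex of $N$ forms a pair of $Q$ with $v$ or with $w$. So $v$ or $w$ lies in more than $|U|/4$ pairs of $Q$. At most $8|Q|/|U|\le480\beta(a)$ vertices have this property, and we mark the pairs from $a$ to them. □

#### 2.3.2. The remaining conflicts

**Lemma 6.** *There is a set $F$ of pairs meeting all conflicts of $H$ with $\mathbb E|F|\le0.014M_1+12600B_1$.*

**Proof.** Put $t=1.2\cdot10^{-3}$. Let $F_0$ consist of the bad pairs, the pairs from Lemma 5, and the middle edges with $|\mathbf g\cdot\mathbf s_e|<t$. Then $\mathbb E|F_0|\le967B_1+10^{-3}M_1$.

Call a conflict *stray* if it avoids $F_0$. Call a triangle a *candidate* if it has no bad pair, is not wide, and has at least two middle edges. By Observation 2, every stray conflict is a candidate. Moreover, it has two middle edges $e,f$ for which a vector $\mathbf s_e\pm\mathbf s_f$ of length at most $7\rho$ has inner product at least $2t$ with $\mathbf g$ in absolute value. A fixed candidate is therefore stray with probability at most

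$$6\exp\left(-\tfrac12\left(\tfrac{2t}{7\rho}\right)^2\right)<10^{-9}.$$

Let $r(v)$ be the number of vertices that are not far from $v$, including $v$ itself, and put $r_{vw}=\max\{r(v),r(w)\}$. We claim that

$$\sum_{\text{candidates }T}\ \sum_{e\subset T}\frac1{r_e}\le5M_1. \tag{6}$$

There are three kinds of term.

- A middle edge $e$ lies in at most $2r_e$ candidates. These terms total at most $2M_1$.
- A short edge $vw$ has an apex $u$ with $uv$ and $uw$ middle. Each of the $2M_1$ choices of $(u,v)$ leaves at most $r(v)$ choices of $w$, and each triangle arises twice. These terms total at most $M_1$.
- For a far pair $vw$ with apex $u$, the sets containing $u$ but neither $v$ nor $w$ weigh at most $3\theta$. So no middle neighbor of $u$ is far from both $v$ and $w$, and $r_{vw}\ge m(u)/2$. These terms total at most $\sum_um(u)=2M_1$.

Now put $\kappa=10^{-4}$. Let $h(v)$ be one more than the degree of $v$ in $H$, and let $f(v)$ be the number of pairs of $F_0$ at $v$. Call $v$ *weak* if $h(v)<6f(v)$ or $h(v)<\kappa r(v)$. Let $F_1$ consist of the edges of $H$ at weak vertices. Since $r(v)\le h(v)+m(v)+\beta(v)$, the second condition implies $h(v)\le2\kappa(m(v)+\beta(v))$. Thus

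$$|F_1|\le12|F_0|+4\kappa(M_1+B_1).$$

Let $F_2$ consist of the pairs $e$ that lie in at least $\kappa r_e/6$ stray conflicts. By (6) and Markov's inequality,

$$\mathbb E|F_2|\le(6/\kappa)\cdot10^{-9}\cdot5M_1=3\cdot10^{-4}M_1 .$$

So $F=F_0\cup F_1\cup F_2$ has the claimed expected size.

It remains to show that $F_2$ meets every stray conflict $T$ with no weak vertex. Let $p\in T$ have the largest value $h=h(p)$. At least $h-3-h/2$ vertices $z\notin T$ are adjacent to $p$ in $H$ and form no pair of $F_0$ with $T$.

Each such $z$ forms a stray conflict with a pair of $T$. If $z$ is adjacent in $H$ to all of $T$, take the non-edge of $T$. Otherwise, take an edge of $H[T]$ with exactly one endpoint adjacent to $z$. Counting $T$ itself three times, we find that some pair $e$ of $T$ lies in at least $h/6\ge\kappa r_e/6$ stray conflicts. □

**Lemma 7.** AlgSigns *has expected cost at most $1.11\,\mathrm{LP}+38000B+\varepsilon n$.*

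**Proof.** On the surviving vertices, $G$ and $H$ differ in at most $M_1/2+B_1$ pairs in expectation. By Lemma 6, the expected cost there is at most $0.55M_1+37801B_1$.

Consider a set $U$ detached in step 1. It costs at most $\ell(U)$, plus its violation of (3), plus $\frac1{20}$ for each middle or bad pair inside it, plus one for each bad edge leaving it. Every middle edge has $\ell_e\ge\frac12-\theta$, so summing these bounds gives the result. □

### 2.4. Summary

If $B\le5\cdot10^{-6}\,\mathrm{LP}$, we run AlgSigns, whose expected cost is then at most $1.3\,\mathrm{LP}+\varepsilon n$. Otherwise we run AlgBudget. By Lemma 3 and (5), its expected cost is at most $(\frac43-1.25\cdot10^{-30})\,\mathrm{LP}$.

We return the partition into singletons if it is cheaper, so a failure in Lemma 1 adds at most $k\varepsilon n$ to the expected cost. By (1), all the additive terms are absorbed when $\varepsilon$ is small enough.

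**Theorem 1.** *For every fixed $k$ there is an algorithm for graphs of maximum degree $k$ with expected running time $\tilde O(n)$ and expected cost at most $(\frac43-1.2\cdot10^{-30})\,\mathrm{OPT}$.*

## 3. MinDisAgree on all complete graphs

We now drop the degree bound. Fix $\alpha\in[1,2]$, and suppose that an algorithm $\mathcal A$ has expected cost at most $\alpha\,\mathrm{OPT}$ on graphs of bounded degree. Let $\varepsilon$ be the reciprocal of a large integer, and put $\delta=\varepsilon^2$. In this section, the constants hidden in cost bounds are absolute, while those in running times may depend on $\varepsilon$.

The reduction passes through an auxiliary problem. A *prize instance* is a graph on a set $R$, with a prize $g_v\ge0$ for each vertex. A solution chooses a set $Y$ of vertices that take their prizes, and partitions $R-Y$. Its value and cost are

$$\operatorname{val}=g(Y)+\sum_Cw(C),\qquad \operatorname{cost}=|E(R)|+g(R)-\operatorname{val}\ \ge\ 0.$$

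**Observation 3.** *Given integer prizes, attach to each vertex $v$ a new clique $Q_v$ of $g_v$ vertices, all adjacent to $v$. The resulting* MinDisAgree *instance has the same optimum cost, and each of its partitions yields a prize solution of no greater cost.*

**Proof.** Consider the vertices $v$ in turn. If the cluster of $v$ lies within $Q_v\cup\{v\}$, make that set a cluster. Otherwise make $Q_v$ a cluster. In the second case, a vertex of $Q_v$ that is separated from $v$ is also separated from a non-neighbor. So neither change increases the cost. The resulting partitions correspond to prize solutions of equal cost. □

### 3.1. Replacing near-cliques by prizes

Sampling causes errors proportional to the number of edges, which can be far larger than $\mathrm{OPT}$. We first remove the parts of the graph responsible for this.

The algorithm of Assadi and Wang [3] finds, in time $\tilde O(n)$ and with high probability, a partition of cost $O(\mathrm{OPT})$. For a vertex $v$ in a cluster $P$ of this partition, put

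$$\operatorname{err}(v)=|N[v]\,\triangle\,P|=d(v)+|P|-1-2|N(v)\cap P|.$$

Let $\operatorname{err}(P)$ be the sum over $v\in P$, so that $\sum_P\operatorname{err}(P)=O(\mathrm{OPT})$.

With high probability, $O(\delta^{-2}\log n)$ random neighbors of $v$ estimate $\operatorname{err}(v)$ within $\delta d(v)\le\delta(|P|+\operatorname{err}(v))$. We assume from now on that all estimates of this kind succeed.

Call $P$ *solid* if its estimates sum to at most $2\varepsilon|P|^2$. Solid clusters have $\operatorname{err}(P)\le3\varepsilon|P|^2$, and the others have $\operatorname{err}(P)\ge\varepsilon|P|^2$.

The *core* $K$ of a solid cluster $P$ consists of the vertices whose estimate is at most $|P|/20$. Its members have $\operatorname{err}(v)\le|P|/16$, and the other vertices of $P$ have $\operatorname{err}(v)\ge|P|/25$. Thus $|P-K|\le25\operatorname{err}(P)/|P|\le75\varepsilon|P|$, and the number $\partial K$ of edges leaving $K$ is at most $26\operatorname{err}(P)$. For small $\varepsilon$ it follows that

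$$|N[v]\,\triangle\,K|\le\frac{|K|}{10}\quad\text{for }v\in K,\qquad\qquad\sum_K\left(\frac{\partial K}{|K|}\right)^2=O(\varepsilon\,\mathrm{OPT}). \tag{7}$$

Let $R$ be the set of vertices in no core. Since $d(v)\le|P|+\operatorname{err}(v)$, we also have

$$\mathrm{vol}:=\sum_{v\in R}d(v)=O(\mathrm{OPT}/\varepsilon). \tag{8}$$

**Lemma 8.** *In an optimal partition, each core $K$ lies in a single cluster. The rest of that cluster is a subset of $R$ with at most $2\,\partial K/|K|$ vertices.*

**Proof.** Let $s=|K|$, and let $C$ be the cluster containing the most vertices of $K$. By (7), making $K$ a cluster would save at least $s\,(|K-C|/2-s/10)$. Hence $|K-C|\le s/5$.

Splitting $C$ into $C\cap K$ and $F=C-K$ cannot help, so at least half of the pairs between these two sets are edges. By (7), $|F|\le s/5$. Moving a vertex of $K-C$ into $C$ would now save at least

$$|C\cap K|-|F|-|K-C|-2\cdot\frac s{10}\ge\frac s5>0 .$$

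So $K\subseteq C$, and $s|F|/2\le\partial K$. Two cores cannot share a cluster, since each would have at most a fifth of the size of the other. □

For $v\in R$, a fresh sample of neighbors estimates all the values $\sigma(v,K)=2|N(v)\cap K|-|K|$ within $\delta d(v)$. Only cores seen in the sample can have a positive estimate. Let $K(v)$ be a core with the largest estimate $\hat\sigma$, and put $g_v=\max\{0,\lceil\hat\sigma-\delta d(v)\rceil\}$, or $g_v=0$ if no core is seen. Then

$$g_v\ge\sigma(v,K)-2\delta d(v)\ \text{ for all }K,\qquad\quad g_v\le\sigma(v,K(v))\ \text{ if }g_v>0 .$$

This defines a prize instance on $G[R]$. Let $\mathrm{OPT}_R$ be its optimum cost.

**Lemma 9.** *A prize solution of cost $\alpha\,\mathrm{OPT}_R+O(\delta\,\mathrm{vol})$ yields a partition of $V$ of cost $(\alpha+O(\varepsilon))\,\mathrm{OPT}$.*

**Proof.** Put $Z=|E|-\sum_Kw(K)-|E(R)|-g(R)$. This is nonnegative, because $g_v$ is at most the number of edges from $v$ to the cores.

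Given a prize solution, make each core a cluster. Add each $v\in Y$ with $g_v>0$ to $K(v)$, and leave the rest of $Y$ as singletons. A vertex added to $K$ is adjacent to more than half of $K$, so at most $2\,\partial K/|K|$ vertices are added. By (7), the pairs of vertices added to a common core number $O(\varepsilon\,\mathrm{OPT})$. The partition therefore costs at most $Z+\operatorname{cost}+O(\varepsilon\,\mathrm{OPT})$.

Conversely, take an optimal partition, and let the vertices of $R$ that share a cluster with a core take their prizes. Lemma 8 and (7) give

$$Z+\mathrm{OPT}_R\le\mathrm{OPT}+O(\varepsilon\,\mathrm{OPT})+2\delta\,\mathrm{vol}.$$

By (8), $\delta\,\mathrm{vol}=O(\varepsilon\,\mathrm{OPT})$, and the lemma follows. □

### 3.2. Separating the degrees

Vertices of degree zero become singletons. Give every other $v\in R$ the *level* $\lfloor\log_{1/\delta}d(v)\rfloor$, where $d(v)$ is still the degree in $G$. Some residue class of levels modulo $1/\delta$ has total degree at most $\delta\,\mathrm{vol}$. We make its vertices singletons. The remaining levels fall into runs of consecutive levels, and the vertices of one run form a *band*.

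Solving the bands separately loses at most $4\delta\,\mathrm{vol}$ in value. To see this, take an optimal solution. The discarded vertices account for a loss of at most $\delta\,\mathrm{vol}$. From each cluster $C$, also remove the vertices with $d(v)>|C|/(3\delta)$, each at a loss of at most $|C|\le3\delta d(v)$. By Observation 1, the degrees that remain lie between $|C|/3$ and $|C|/(3\delta)$. Their levels differ by at most one, so they belong to one band.

The cost of a combined solution is the sum of the costs in the bands, plus a fixed nonnegative term. A band with $n'$ vertices and largest degree $\Delta$ has total degree at least $\delta^{1/\delta}\Delta n'$. It is therefore enough to solve each band with expected cost at most

$$\alpha\,\mathrm{OPT}_{\rm band}+O(k^{-1/5}\Delta n'), \tag{9}$$

where $k$ is an integer constant with $k^{-1/5}\le\delta^{1+1/\delta}$. If $\Delta\le k^2$, we read the whole band and apply $\mathcal A$ through Observation 3. So assume that $\Delta>k^2$.

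### 3.3. Sampling a band

In Sections 3.3 and 3.4, the symbols $V$, $E$, $n$ and $N(v)$ refer to one band. Its degrees and prizes are at most $\Delta$.

Include each vertex in a set $W$ independently with probability $p=k/\Delta<1/k$. Reading the adjacency lists of $W$ takes expected time $O(kn)$. Consider the prize instance on $G[W]$ with prizes $pg_v$. By restricting an optimal solution, we see that its expected optimum cost is at most $p^2\,\mathrm{OPT}_{\rm band}$.

To solve it, let the vertices with more than $2k$ neighbors in $W$ take their prizes, round the other prizes down, and apply $\mathcal A$ through Observation 3. The rounding loses at most $|W|$. A binomial variable $\xi$ of mean at most $k$ satisfies $\mathbb E[\xi\,\mathbf 1_{\xi>2k}]\le2\operatorname{Var}(\xi)/k\le2$. So the high-degree vertices lose at most $2pn$ in expectation, and our solution satisfies

$$\mathbb E\operatorname{cost}_W\le\alpha p^2\,\mathrm{OPT}_{\rm band}+3pn. \tag{10}$$

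Finally, break up the clusters with more than $4k+1$ vertices, which have negative value. Then split off single vertices until every cluster is clean. Neither step increases the cost.

### 3.4. Extending the solution

The solution on $W$ may depend on $W$ in an arbitrary way, so we cannot regard its clusters as random samples. We therefore consult it only on a much smaller set $A\subseteq W$. This set is large enough for estimating sums of labels, but it has too few partitions to be fitted to the rest of $W$.

For a nonnegative weighting $\mu$ of $V$, put $\varphi(v,\mu)=2\mu(N(v))-\mu(V)$. This is the weighted sum of the labels at $v$, with the pair $vv$ counted as negative. The form $\langle\mu',\mu\rangle=\sum_v\mu'(v)\varphi(v,\mu)$ is symmetric.

The *options* of a vertex are the clusters $C$ of the solution on $W$, and the symbol $\star$, which means taking the prize. Put $q=k^{-1/2}$ and $h=1/(pq)=\Delta/\sqrt k$.

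> **AlgExtend**
>
> 1. Include each vertex of $W$ in $A$ independently with probability $q$. Draw a Poisson process $\Pi$ on $V\times[0,1]$ with rate $1/h$ at each vertex.
> 2. As $t$ increases from 0 to 1, define
> $$\hat\mu_{t,C}(u)=(1-t)\,h\,\mathbf 1[u\in C\cap A]+h\cdot\#\{(u,t')\in\Pi:\ t'<t,\ c_{t'}(u)=C\},$$
> $$f_t(v)=\max\Bigl\{g_v,\ \max_C\varphi(v,\hat\mu_{t,C})\Bigr\}.$$
> Let $c_t(v)=\star$ if $f_t(v)=g_v$. Otherwise let $c_t(v)$ be a maximizing cluster, with ties broken by the smallest vertex of $C\cap A$.
> 3. Each $v\in V$ draws an independent uniform time $t_v\in[0,1]$ and takes the option $c_{t_v}(v)$. Vertices that take the same $C$ form a cluster.

Only clusters that meet $A$ are ever chosen. So the process depends on the solution on $W$ only through its restriction to $A$.

To implement the process, we sweep through the times in $\Pi$ and the times $t_v$ in order, keeping counts of the points in each cluster. We read the adjacency lists only at the points of $A$ and $\Pi$, which takes expected time $O(\Delta n/h)=O(\sqrt k\,n)$. A cluster with a positive score at $v$ has such a point in $N(v)$, and there are $O(\sqrt k)$ of these points in expectation. The expected running time is $\tilde O(n)$.

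Put $F(v)=\int_0^1f_t(v)\,dt$. Let $\operatorname{val}$ be the value of the output, and $\operatorname{val}_W$ the value of the solution on $W$.

**Lemma 10.**

$$\mathbb E\operatorname{val}-\frac{\mathbb E\operatorname{val}_W}{p^2}\ \ge\ \mathbb E\Bigl[\sum_{v\in V}F(v)-\frac1p\sum_{v\in W}F(v)\Bigr]-O(k^{-1/4}\Delta n).$$

**Proof.** We compare $\hat\mu_{t,C}$ with $\mu_{t,C}=(1-t)\,\omega_C+\nu_{t,C}$, where

$$\omega_C(u)=\frac{\mathbf 1[u\in C]}p,\qquad\nu_{t,C}(u)=\int_0^t\mathbf 1[c_{t'}(u)=C]\,dt'.$$

Define the ideal scores $r_t(v,C)=\varphi(v,\mu_{t,C})$ and $r_t(v,\star)=g_v$, and put

$$I=\int_0^1\sum_C\langle\omega_C,\nu_{t,C}\rangle\,dt=\int_0^1(1-t)\sum_{v:\,c_t(v)\ne\star}\varphi(v,\omega_{c_t(v)})\,dt .$$

Condition on everything except step 3, and attribute each pair in an output cluster to its later vertex. The diagonal terms in $\varphi$ are nonpositive, so

$$\mathbb E_{\rm step\,3}\operatorname{val}\ \ge\ \int_0^1\sum_{v\in V}r_t(v,c_t(v))\,dt-I. \tag{11}$$

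For $v\in W$, let $c(v)$ be its option in the solution on $W$. Since $\langle\omega_C,\omega_C\rangle=(2w(C)-|C|)/p^2$, we have

$$\frac1p\int_0^1\sum_{v\in W}r_t(v,c(v))\,dt\ \ge\ I+\frac{\operatorname{val}_W}{p^2}-\frac{|W|}{2p^2}. \tag{12}$$

When (11) and (12) are added, $I$ cancels. The last term of (12) has expectation $\Delta n/(2k)$. It remains to replace the ideal scores by their estimates.

Condition on $W$ and its solution. For any $U\subseteq V$ and any $t$,

$$\mathbb E\sum_C\bigl(\hat\mu_{t,C}(U)-\mu_{t,C}(U)\bigr)^2\le h\left(\frac{|U\cap W|}p+|U|\right). \tag{13}$$

The first term bounds the variance due to $A$, which is at most $h^2q=h/p$ for each vertex of $U\cap W$. Given $A$, the rest of the difference is $h$ times a compensated Poisson integral. Its integrand $\mathbf 1[c_{t'}(u)=C]$ depends only on earlier points. So it has mean zero and second moment $h\,\mathbb E\,\nu_{t,C}(U)$. Summing over $C$ gives the second term.

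Now $|r_t(v,C)-\varphi(v,\hat\mu_{t,C})|\le2a_v+e_C$, where

$$a_v=\max_C|\hat\mu_{t,C}(N(v))-\mu_{t,C}(N(v))|,\qquad e_C=|\hat\mu_{t,C}(V)-\mu_{t,C}(V)|.$$

Averaging (13) over $W$ gives $\mathbb E\sum_Ce_C^2\le2hn$ and $\mathbb E\,a_v\le\sqrt{2h\Delta}$. The second bound also holds conditionally on $v\in W$. So the terms $a_v$ contribute $O(n\sqrt{h\Delta})$ in expectation to each of (11) and (12).

In (11), the coefficient of $e_C$ is the number of vertices with $c_t(v)=C$. The neighborhood of each such vertex carries more than half of the weight $\hat\mu_{t,C}$, so there are at most $2\Delta$ of them. The squares of these coefficients thus sum to at most $2\Delta n$.

In (12), the coefficient of $e_C$ is $|C|/p\le5\Delta$, and the squares sum to at most $5\Delta n$ in expectation. By the Cauchy–Schwarz inequality, the terms $e_C$ also contribute $O(n\sqrt{h\Delta})=O(k^{-1/4}\Delta n)$.

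Finally, the estimated score of $c_t(v)$ equals $f_t(v)$, and that of $c(v)$ is at most $f_t(v)$. □

**Lemma 11.**

$$\frac1p\,\mathbb E\sum_{v\in W}F(v)\ \le\ \mathbb E\sum_{v\in V}F(v)+O\bigl(\sqrt{q\log k}\;\Delta n\bigr).$$

**Proof.** Let $\bar F(v)$ be $\Delta$ plus $h$ times the number of points of $A$ and $\Pi$ in $N(v)$. Then $0\le F(v)\le\bar F(v)$. The variable $\bar F(v)$ does not depend on whether $v$ is sampled, and it satisfies $\mathbb E\bar F(v)\le3\Delta$ and $\mathbb E\bar F(v)^2\le11\Delta^2$.

We use the classical symmetrization argument. Put each vertex outside $W$ into a set $W'$ independently with probability $(1-q)p/(1-p)$. A vertex is then equally likely to be in $W-A$ and in $W'$. Condition on $A$, on $\Pi$, and on $D=(W-A)\cup W'$. The vertices of $D$ are divided between $W-A$ and $W'$ by independent fair coins.

Under this conditioning, $F$ is determined by the restriction to $A$ of the solution on $W$. To describe this restriction, each $a\in A$ either names $\star$ or names the smallest vertex of $A$ in its cluster. By Observation 1, that vertex lies in the ball of radius two around $a$ in $G[A\cup D]$. If this ball has $n_a$ vertices, then there are at most $\mathcal N=\prod_{a\in A}(1+n_a)$ possible functions $F$.

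Each vertex lies in $A\cup D$ with probability at most $2p$, so $\mathbb E[n_a\mid a\in A]\le1+2k+4k^2$. By Jensen's inequality, $\mathbb E\ln\mathcal N=O(pqn\log k)$.

For $\mathcal N$ vectors of length at most $\lambda$, the expected largest inner product with a vector of independent fair signs is at most $\lambda\sqrt{2\ln\mathcal N}$ [15]. We apply this under the conditioning, and then use the Cauchy–Schwarz inequality:

$$\mathbb E\Bigl[\sum_{W-A}F-\sum_{W'}F\Bigr]\le\Bigl(2\,\mathbb E\ln\mathcal N\cdot\mathbb E\sum_{D}\bar F^2\Bigr)^{1/2}=O\bigl(p\sqrt{q\log k}\;\Delta n\bigr).$$

Given $W$, the set $W'$ is independent of $F$. Hence

$$\mathbb E\sum_{W'}F\le\frac p{1-p}\,\mathbb E\sum_VF\le p\,\mathbb E\sum_VF+O(p^2\Delta n).$$

Also $\mathbb E\sum_AF\le3pq\Delta n$. Add these three bounds and divide by $p$. □

### 3.5. Summary

Lemmas 10 and 11 give $\mathbb E\operatorname{val}\ge\mathbb E\operatorname{val}_W/p^2-O(k^{-1/5}\Delta n)$ in each band. The edges and prizes of the sample have expected total $p^2(|E|+g(V))$. Therefore

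$$\mathbb E\operatorname{cost}\le\mathbb E\operatorname{cost}_W/p^2+O(k^{-1/5}\Delta n),$$

and (10) proves (9). Combining the bands gives a solution of the whole prize instance with expected cost $\alpha\,\mathrm{OPT}_R+O(\delta\,\mathrm{vol})$.

Let $n$ again denote the size of the original instance. Costs are nonnegative and $\mathrm{OPT}_R=O(\mathrm{vol})$. By Markov's inequality, one run exceeds the above bound by at most $\delta\,\mathrm{vol}$ with probability $\Omega(\delta)$. We make $O(\delta^{-1}\log n)$ runs. To compare them, note that

$$w(C)=\sum_{v\in C}\Bigl(|N(v)\cap C|-\frac{|C|-1}2\Bigr).$$

So neighbor sampling estimates the value of every run within $\delta\,\mathrm{vol}$, with high probability. We apply Lemma 9 to the run with the best estimate. Every graph passed to $\mathcal A$ has maximum degree at most $2k^2$.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $k_0$ with the following property. Let $\alpha\in[1,2]$, and let $\mathcal A$ have expected cost at most $\alpha\,\mathrm{OPT}$ on graphs of maximum degree $k_0$. Then on every instance we can find, with high probability, a partition of cost at most $(\alpha+\varepsilon)\,\mathrm{OPT}$. This takes expected time $\tilde O(n)$, apart from calls to $\mathcal A$ on graphs whose expected total size is $O(n\log n)$.*

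In particular, any factor $\alpha\le2$ attainable in polynomial time is also attainable, up to $\varepsilon$, in polynomial time with $\tilde O(n)$ queries. Applying Theorem 2 to the algorithm of Theorem 1, with $\varepsilon=10^{-31}$, gives our main result.

**Theorem 3.** *Given the adjacency lists of the positive pairs,* MinDisAgree *on complete graphs can be approximated within a factor of $\frac43-10^{-30}$, with high probability, in expected time $n\,(\log n)^{O(1)}$.*

### 3.6. Limitations

The running time is optimal up to logarithmic factors, but its hidden constant is enormous. The margin below $4/3$ is tiny, and we have not tried to optimize it. Whether a substantially smaller factor is attainable, even in polynomial time, is not settled here. By Theorem 2, it suffices to study this question on graphs of bounded degree.
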